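\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\deltamin}{\Delta_{\mathrm{min}}}
\newcommand{\lambdamin}{\lambda_{\mathrm{min}}}
\newcommand{\egram}{\hat{\bm G}}
\newcommand{\cegram}{\hat{\bm M}}
\newcommand{\emoy}{\overline{\Phi}}
\newcommand{\alphasoft}{\hat{\alpha}_{\mathrm{soft}}}

\begin{document}

\title{A Short Proof of the Error Bound for Label Shift Quantification via Distribution Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Distribution Feature Matching}
\institute{}
\maketitle

\begin{abstract}
Distribution feature matching (DFM) estimates the class proportions of an unlabelled sample by a least squares fit of mean feature vectors. Dussap, Blanchard and Ch\'erief-Abdellatif bounded its error under label shift. We give a short, self-contained proof of their main theorem. The error is controlled by a single weighted sum of independent vectors, and the tail of this sum by bounding one convex function by its chord. No concentration inequality is quoted, no union bound is taken, and all variants of the theorem are treated together. The resulting bound is smaller than the original ones and has no logarithmic factor in the number of classes. A short extension of the argument also gives the robustness guarantees for a contaminated target.
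\end{abstract}

\section{Introduction}\label{sec:intro}

The frequencies of the classes often change between the data on which a method is trained, the \textit{source}, and the data on which it is used, the \textit{target}. \textit{Quantification} is the problem of recovering the new frequencies without seeing any new label.

Formally, let $\mathcal{X}$ be the covariate space and $[c]=\{1,\ldots,c\}$, with $c\geq 2$, the set of labels. Given the label $i$, the covariate has law $\P_i$ in the source and $\Q_i$ in the target. The target has class proportions $\alpha^*$, so its covariate law is $\Q=\sum_{i}\alpha_i^*\Q_i$. Label shift is the hypothesis
\begin{equation}\label{cond:LS}\tag{$\mathcal{LS}$}
\P_i=\Q_i \quad\text{for all } i\in[c].
\end{equation}
In its \textit{contaminated} form, the target contains one more class, of unknown law $\Q_0$:
\begin{equation}\label{cond:CLS}\tag{$\mathcal{CLS}$}
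\Q=\alpha_0^*\Q_0+\sum_{i=1}^c\alpha_i^*\P_i .
\end{equation}
In both cases the vector to be estimated is $\alpha^*=(\alpha_1^*,\ldots,\alpha_c^*)$.

The data are $n+m$ independent pairs $(x_j,y_j)$. The first $n$ are drawn from the source. The last $m$ are drawn from the target, and their labels are hidden. Let $n_i$ be the number of source points in class $i$, $\hat{\P}_i$ their empirical law, and $\tilde\beta_i=n_i/n$. Let $\hat{\Q}$ be the empirical law of the target covariates and $\tilde\alpha$ the vector of label frequencies in the target sample.

\subsection{Related literature}\label{sub:related}

Finite-sample guarantees were obtained by Iyer et al.\ \cite{iyer} for Kernel Mean Matching (KMM) and by Lipton et al.\ \cite{lipton} for Black-Box Shift Estimation (BBSE). Dussap, Blanchard and Ch\'erief-Abdellatif \cite{dussap} introduced DFM, which contains both methods, and improved both guarantees in their Theorem~1. This is the theorem proved here; the only earlier proof that we know is theirs. More recently, Mielniczuk et al.\ \cite{mielniczuk} obtained a related bound for two classes with positive-unlabelled source data, where the estimator is an explicit projection.

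The tools that we use are classical. Controlling the error by the residual at the true proportions goes back to \cite{iyer}. As we recall that argument, it also uses the optimality conditions, and then applies McDiarmid's inequality to the norm of the whole residual. Its bound, of order $c/\sqrt m+\sum_i 1/\sqrt{n_i}$ (see \cite[Section~3.1]{dussap}), does not imply the theorem. The contraction property of convex projections, which underlies our geometric step, is used in \cite{dussap} for the robustness result, though not for the main theorem. We also take from \cite{dussap} the idea of conditioning on the target labels to handle $\tilde\alpha$.

On the probabilistic side, the vector Hoeffding inequality that we need, and the use of $\cosh\|\cdot\|$ to prove it, are due to Pinelis \cite[Section~3]{pinelis}; see \cite{kallenberg,hayes} for other dimension-free bounds. We prove it in a few lines by applying Hoeffding's chord argument \cite{hoeffding} to $v\mapsto\cosh\sqrt v$. The convexity of this function is itself a known device, used for instance with symmetric summands in \cite[Lemma~C.1]{chen}.

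\subsection{Contributions of the paper}\label{sub:orga}

After recalling the estimators in Section~\ref{sec:dfm}, we do the following.
\begin{enumerate}
\item In Section~\ref{sec:theory}, we state one inequality that contains all the error bounds of \cite[Theorem~1]{dussap}, with their constants. Its complete proof, concentration included, is Appendix~\ref{proof:main}.
\item In Section~\ref{sub:compare}, we compare the two proofs and explain why the steps that we omit are not needed.
\item In Section~\ref{sub:mis}, we use the same method to recover the robustness results of \cite{dussap}. The main theorem does not depend on this part.
\end{enumerate}

\section{Distribution Feature Matching}\label{sec:dfm}

Fix a strongly measurable map $\Phi$ from $\mathcal X$ to a real Hilbert space $\cF$ with norm $\|\cdot\|$, and write $\Phi(\P)=\E_{X\sim\P}[\Phi(X)]$. The source sample defines a linear map
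\[
A\colon\mathbb{R}^c\to\cF,\qquad Au=\sum_{i=1}^c u_i\,\Phi(\hat{\P}_i).
\]
The DFM and \textit{soft}-DFM estimators of \cite{dussap} are any solutions of
\begin{align}
\hat\alpha&\in\operatorname*{arg\,min}_{a\geq 0,\ \bm 1^Ta=1}\ \|Aa-\Phi(\hat{\Q})\|^2,
\label{P:DFM}\tag{$\mathcal{P}$}\\
\alphasoft&\in\operatorname*{arg\,min}_{a\geq 0,\ \bm 1^Ta\leq 1}\ \|Aa-\Phi(\hat{\Q})\|^2.
\label{P:soft}\tag{$\mathcal{P}_2$}
\end{align}
The feature map of a kernel gives KMM. The one-hot encoding of the output of a classifier gives BBSE with a positivity constraint.

These estimators are defined only when every $n_i\geq 1$. All probabilities below are conditional on the source labels, which may take any values with this property. Averaging over the labels gives the unconditional statements.

\section{Theoretical guarantees}\label{sec:theory}

The proofs are in Appendix~\ref{appendix:proofs}. Our only assumption on the feature map is
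\begin{equation}\label{cond:bound}\tag{$\mathcal{A}$}
\|\Phi(x)\|\leq C\quad\text{for all }x\in\mathcal X,
\end{equation}
with $C>0$. Linear independence of the $\Phi(\P_i)$ is also assumed in \cite{dussap}, but is not needed for the inequalities to hold.

\begin{definition}[\cite{dussap}]\label{def:gram}
Put $\emoy=c^{-1}\sum_i\Phi(\hat{\P}_i)$. Let $\egram$ and $\cegram$ be the Gram matrices of the families $(\Phi(\hat{\P}_i))_{i\in[c]}$ and $(\Phi(\hat{\P}_i)-\emoy)_{i\in[c]}$. With eigenvalues listed in increasing order and with multiplicity, $\lambdamin$ is the first eigenvalue of $\egram$ and $\deltamin$ is the second eigenvalue of $\cegram$.
\end{definition}

A bound with a vanishing denominator is read as $+\infty$. As in \cite{dussap}, we write $R_x=2+\sqrt{2\log(2x)}$.

\begin{theorem}\label{theo:main}
Assume \eqref{cond:LS} and \eqref{cond:bound}. Let $\alpha$ stand for either $\alpha^*$ or $\tilde\alpha$, and let $\delta\in(0,1)$. With probability greater than $1-\delta$,
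\begin{align}
\|\hat\alpha-\alpha\|_2
&\leq\frac{2C\sqrt{2\log(2/\delta)}}{\sqrt{\deltamin}}
\left(\sum_{i=1}^c\frac{\alpha_i^2}{n_i}+\frac1m\right)^{1/2}\label{eq:new}\\
&\leq\frac{2CR_{c/\delta}}{\sqrt{\deltamin}}
\left(\min\left\{\frac{\|w\|_2}{\sqrt n},\frac{1}{\sqrt{\min_i n_i}}\right\}+\frac1{\sqrt m}\right),\label{eq:old}
\end{align}
where $w_i=\alpha_i/\tilde\beta_i$. On the same event, these inequalities hold with $(\alphasoft,\lambdamin)$ in place of $(\hat\alpha,\deltamin)$.
\end{theorem}

\subsection{Comparison to related literature}\label{sub:compare}

\paragraph{The statement.}
The two entries of the minimum in \eqref{eq:old} give the two error bounds of \cite[Theorem~1]{dussap}, for both estimators and both choices of $\alpha$. Inequality \eqref{eq:new} is stronger. For example, when $\alpha=\tilde\beta$ its last factor is $\sqrt{1/n+1/m}$, whereas that of \eqref{eq:old} is $\sqrt{c/n}+1/\sqrt m$.

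One detail of the original statement needs correcting. Its two bounds are displayed as a chain, which asserts that $\|w\|_2/\sqrt n\leq 1/\sqrt{\min_i n_i}$. This can fail: for $c=2$, $\alpha=(1,0)$ and $n_1\leq n_2$, the left side is $\sqrt n/n_1>1/\sqrt{n_1}$. Both expressions nevertheless bound the error, simultaneously, as \eqref{eq:old} shows.

\paragraph{The proof.}
Let $S=\Phi(\hat{\Q})-A\alpha$ be the residual at the true proportions. The proof in \cite{dussap} compares objective values to get $\|A(\hat\alpha-\alpha)\|\leq2\|S\|$. It then splits $S$ into $c+1$ sampling errors and controls each one by McDiarmid's inequality together with a second moment computation. The pieces are put back together with a union bound and H\"older's inequality. Two observations remove these steps.

First, $S$ need not be split. It is already a weighted sum of $n+m$ independent vectors, and it has mean zero under label shift. The last factor of \eqref{eq:new} is the Euclidean norm of the weights.

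Second, the optimality condition gives $\|A(\hat\alpha-\alpha)\|\leq\|S\|$, without the factor $2$. We can then afford to centre each feature vector and bound its norm crudely by $2C$. The original argument has no room for this, since paying both factors of $2$ would exceed the stated constant for small $\delta$. For centred vectors, a single chord inequality replaces both McDiarmid's inequality and the second moment computation.

\subsection{Robustness to contamination}\label{sub:mis}

Let $\cC$, $V$ and $\bar V$ be the convex hull, the affine span and the linear span of $\Phi(\P_1),\ldots,\Phi(\P_c)$, and let $\Pi$ denote the nearest point projection. The quantities used in \cite{dussap} are
\begin{gather*}
\epsilon_n=\frac{CR_{c/\delta}}{\sqrt{\min_i n_i}},\qquad
\varepsilon_m=\frac{CR_{1/\delta}}{\sqrt m},\\
B^\perp=\|\Phi(\Q)-\Pi_{\cC}\Phi(\Q)\|^{1/2},\qquad
B^\parallel=\max_{i\in[c]}\|\Phi(\P_i)-\Pi_V\Phi(\Q_i)\|.
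\end{gather*}

\begin{theorem}\label{theo:robust}
Assume \eqref{cond:bound} and let $\delta\in(0,1)$. Each of the following holds with probability greater than $1-\delta$.
\begin{enumerate}
\item[(a)] If $\Q=\sum_{i=1}^c\alpha_i^*\Q_i$ with arbitrary $\Q_i$, then
\[
\sqrt{\deltamin}\,\|\hat\alpha-\alpha^*\|_2\leq
\epsilon_n+\varepsilon_m+\sqrt{2\epsilon_n}\,B^\perp+B^\parallel .
\]
\item[(b)] Under \eqref{cond:CLS},
\[
\sqrt{\lambdamin}\,\|\alphasoft-\alpha^*\|_2\leq
\epsilon_n+\varepsilon_m+\sqrt{2\alpha_0^*\epsilon_n\|\Phi(\Q_0)\|}
+\alpha_0^*\|\Pi_{\bar V}\Phi(\Q_0)\| .
\]
\end{enumerate}
\end{theorem}

These are Theorem~2 and Corollary~1 of \cite{dussap}, with $\epsilon_n$ in place of $3\epsilon_n$ and an additional factor $\alpha_0^*\leq1$ in the last term of (b). The original proof quotes a stability theorem for projections onto convex sets that are close in Hausdorff distance. Ours does not need it.

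\section{Conclusion}

The error bound for DFM follows from the optimality condition of a least squares problem and one application of Hoeffding's method to its residual. Keeping the residual in one piece shortens the proof. It also shows that, apart from the eigenvalue, the source sample enters the bound only through $\sum_i\alpha_i^2/n_i$.

\appendix

\section{Proofs}\label{appendix:proofs}

\subsection{Proof of Theorem \ref{theo:main}}\label{proof:main}

We first prove the tail bound, which is a special case of \cite[Theorem~3.5]{pinelis}.

\begin{lemma}\label{lemma:tail}
Let $Z_1,\ldots,Z_N$ be independent centred random vectors in $\cF$ with $\|Z_j\|\leq b_j$, and let $\sigma^2=\sum_jb_j^2>0$. For every $t>0$,
\[
\Pr\Big(\big\|\textstyle\sum_jZ_j\big\|\geq\sigma t\Big)<2e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
The function $g(v)=\cosh\sqrt v=\sum_{k\geq0}v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Fix $x\in\cF$ of norm $r$, and let $Z$ be centred with $\|Z\|\leq b$. Then
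\[
\|x+Z\|^2\leq T:=r^2+b^2+2\langle x,Z\rangle\in[(r-b)^2,(r+b)^2],
\]
and $\E T$ is the midpoint of this interval. Bounding $g$ by its chord gives
\[
\E\cosh\|x+Z\|\leq\frac{\cosh(r-b)+\cosh(r+b)}2=\cosh b\,\cosh r\leq e^{b^2/2}\cosh\|x\|.
\]
Integrating out the vectors $tZ_j/\sigma$ one at a time, we get $\E\cosh\big(\frac t\sigma\|\sum_jZ_j\|\big)\leq e^{t^2/2}$. By Markov's inequality, the probability in the statement is at most $e^{t^2/2}/\cosh(t^2)<2e^{-t^2/2}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{theo:main}]
Put $S=\Phi(\hat{\Q})-A\alpha$.

\smallskip\noindent\textit{The residual controls the error.}
Let $u$ be $\hat\alpha-\alpha$ or $\alphasoft-\alpha$. Both feasible sets are convex and contain $\alpha$, so $\alpha+\theta u$ is feasible for $\theta\in[0,1]$. Its objective value $\|\theta Au-S\|^2$ is smallest at $\theta=1$, where the derivative must therefore be nonpositive:
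\begin{equation}\label{eq:opt}
\|Au\|^2\leq\langle S,Au\rangle,\qquad\text{hence}\qquad\|Au\|\leq\|S\|.
\end{equation}
We always have $\|Au\|^2=u^T\egram u$. If $u=\hat\alpha-\alpha$, then $\bm 1^Tu=0$, so also $\|Au\|^2=u^T\cegram u$. In this case $u$ is orthogonal to $\bm 1$, an eigenvector of $\cegram$ for its smallest eigenvalue $0$. Thus
\begin{equation}\label{eq:eig}
\|Au\|^2\geq
\begin{cases}
\deltamin\|u\|_2^2&\text{if }u=\hat\alpha-\alpha,\\
\lambdamin\|u\|_2^2&\text{if }u=\alphasoft-\alpha.
\end{cases}
\end{equation}

\smallskip\noindent\textit{The residual is one centred sum.}
Set $\gamma_j=-\alpha_{y_j}/n_{y_j}$ for $j\leq n$ and $\gamma_j=1/m$ for $j>n$. Then
\begin{equation}\label{eq:sum}
S=\sum_{j=1}^{n+m}\gamma_j\Phi(x_j),\qquad
s^2:=\sum_{j=1}^{n+m}\gamma_j^2=\sum_{i=1}^c\frac{\alpha_i^2}{n_i}+\frac1m .
\end{equation}
Condition on the source labels and, if $\alpha=\tilde\alpha$, on the target labels too. The $\gamma_j$ are now constants and the $x_j$ are independent. By \eqref{cond:LS}, both $\Phi(\hat{\Q})$ and $A\alpha$ have mean $\sum_i\alpha_i\Phi(\P_i)$, so $\E S=0$. Hence $S=\sum_jZ_j$, where $Z_j=\gamma_j(\Phi(x_j)-\E\Phi(x_j))$ has norm at most $2C|\gamma_j|$. Lemma~\ref{lemma:tail} gives
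\[
\|S\|\leq2Cs\sqrt{2\log(2/\delta)}
\]
with probability greater than $1-\delta$, whatever the values of the labels conditioned on. With \eqref{eq:opt} and \eqref{eq:eig}, this proves \eqref{eq:new} for both estimators.

Finally, $\sum_i\alpha_i^2/n_i=n^{-1}\sum_i\tilde\beta_iw_i^2$ is at most $1/\min_in_i$ and at most $\|w\|_2^2/n$. Since the square root is subadditive and $\sqrt{2\log(2/\delta)}\leq R_{c/\delta}$, we obtain \eqref{eq:old}. \qed
\end{proof}

\subsection{Proof of Theorem \ref{theo:robust}}\label{proof:robust}

The constants in this theorem require us to avoid the factor $2$ lost in centring. It is enough to evaluate the same chord away from its midpoint.

\begin{lemma}\label{lemma:uncentred}
If the vectors $Z_j$ of Lemma~\ref{lemma:tail} are not assumed centred, its conclusion holds for $\sum_j(Z_j-\E Z_j)$, with the same $\sigma$.
\end{lemma}

\begin{proof}
Let $x=r\xi$ with $r\geq0$ and $\|\xi\|=1$. Let $\|Z\|\leq b$ with $b>0$, and put $p=\langle\xi,\E Z\rangle/b\in[-1,1]$. The function $\psi(v)=\log(\cosh v+p\sinh v)$ has $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=1-(\psi')^2\leq1$. Hence $\psi(v)\leq pv+v^2/2$ for all real $v$, which is Hoeffding's scalar estimate \cite{hoeffding}. The variable $T$ from the proof of Lemma~\ref{lemma:tail} now has mean $\frac{1+p}2(r+b)^2+\frac{1-p}2(r-b)^2$, so the chord gives
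\begin{align*}
\E\cosh\|x+Z\|
&\leq\tfrac{1+p}2\cosh(r+b)+\tfrac{1-p}2\cosh(r-b)\\
&=\tfrac12\big(e^{r+\psi(b)}+e^{-r+\psi(-b)}\big)\\
&\leq e^{b^2/2}\cosh(r+pb)\ \leq\ e^{b^2/2}\cosh\|x+\E Z\|.
\end{align*}
The last step uses $r+pb=\langle\xi,x+\E Z\rangle$. Replacing the vectors $tZ_j/\sigma$ by their means one at a time, we get $\E\cosh\big(\frac t\sigma\|\sum_j(Z_j-\E Z_j)\|\big)\leq e^{t^2/2}$. Markov's inequality applies as before. \qed
\end{proof}

\begin{proof}[of Theorem \ref{theo:robust}]
Take $\alpha=\alpha^*$, with $u=\hat\alpha-\alpha^*$ in case (a) and $u=\alphasoft-\alpha^*$ in case (b). In each case $\alpha^*$ is feasible, so \eqref{eq:opt}, \eqref{eq:eig} and \eqref{eq:sum} remain valid.

Apply Lemma~\ref{lemma:uncentred} to $S$ with $t=R_{1/\delta}$, and to each $\Phi(\hat{\P}_i)$ with $t=R_{c/\delta}$. Since $2e^{-R_x^2/2}\leq1/(2x)$, with probability greater than $1-\delta$ we have both
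\[
\|S-\E S\|\leq CsR_{1/\delta}\leq\epsilon_n+\varepsilon_m
\qquad\text{and}\qquad
\max_i\|\Phi(\hat{\P}_i)-\Phi(\P_i)\|\leq\epsilon_n .
\]
Write $\E S=\Phi(\Q)-\sum_{i=1}^c\alpha_i^*\Phi(\P_i)$ as $v+h$, in the following way.
\begin{enumerate}
\item[(a)] Take $h=\Phi(\Q)-\Pi_V\Phi(\Q)$. As $\cC\subset V$, we have $\|h\|\leq(B^\perp)^2$. As $\Pi_V$ is affine, $v=\sum_i\alpha_i^*(\Pi_V\Phi(\Q_i)-\Phi(\P_i))$, so $\|v\|\leq B^\parallel$.
\item[(b)] Here $\E S=\alpha_0^*\Phi(\Q_0)$. Take $v=\alpha_0^*\Pi_{\bar V}\Phi(\Q_0)$, so that $h\perp\bar V$ and $\|h\|\leq\alpha_0^*\|\Phi(\Q_0)\|$.
\end{enumerate}
In both cases $h$ is orthogonal to $\sum_iu_i\Phi(\P_i)$; in case (a) this uses $\bm 1^Tu=0$. Since $\|u\|_1\leq2$,
\[
\langle h,Au\rangle=\sum_{i=1}^cu_i\langle h,\Phi(\hat{\P}_i)-\Phi(\P_i)\rangle\leq2\epsilon_n\|h\|.
\]
Substituting $S=(S-\E S)+v+h$ in \eqref{eq:opt} gives
\[
\|Au\|^2\leq(\epsilon_n+\varepsilon_m+\|v\|)\,\|Au\|+2\epsilon_n\|h\|.
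\]
Therefore $\|Au\|\leq\epsilon_n+\varepsilon_m+\|v\|+\sqrt{2\epsilon_n\|h\|}$, and both claims follow from \eqref{eq:eig}. \qed
\end{proof}

\end{document}
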